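\documentclass[final,1p,authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\journal{ }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{Optimal Trade Execution With and Without Pressure to Liquidate: Well-Posedness and the Scope of the Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a risk-neutral trader who sells a position over an endogenous horizon and may not go short. \citet{bck} solved this problem for a geometric Brownian price and linear temporary impact, assuming that the discount rate exceeds the expected return on the inventory. We remove that assumption, and we allow power impact with any exponent $\delta>0$ and any exponential L\'evy price with a finite moment of order $1+1/\delta$. The parameters split into five explicit cases. In three there is a unique optimal strategy, which we identify. In the fourth the value equals the market value of the position and is not attained. In the fifth it is infinite.

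The main tool is an integral form of the Hamilton-Jacobi-Bellman equation with a one-sided boundary condition, which is solvable exactly when an optimal strategy exists. For sell-only strategies, and with the original assumption on discounting, we also treat continuous nondecreasing impact functions whose resiliency consists of a point mass at zero and a nonnegative locally integrable kernel. In this class the square-root law for small orders holds if and only if the point mass is present and the impact function has a finite positive slope at zero.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A trader who has no deadline needs some other reason to sell. In the model of \citet{bck}, henceforth BCK, the reason is that the discounted value of the inventory falls on average. Selling depresses the execution price, short sales are excluded, and trading ends when the inventory is exhausted. The horizon is thus an outcome of the optimization, whereas \citet{ac} and much of the later literature take it as given.

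The optimality theorem of BCK (their Section 7) expresses the value function and the optimal selling rate through a singular ordinary differential equation (ODE). It implies that the shortfall per share on a small order is proportional to the square root of the order size. The theorem has three hypotheses: the price is a geometric Brownian motion, the impact is linear and temporary, and the discount rate $\rho$ exceeds the sum of the price drift $\lambda$ and the interest $r$ earned by the inventory. The last hypothesis is essential to the method, since for $\rho<\lambda+r$ the underlying initial value problem has no continuous solution \citep{bcw}.

Our main result, Theorem~\ref{thm:main}, solves the problem for \emph{all} values of $\rho$, $\lambda$ and $r$. It covers temporary impact of any power $\delta>0$ and any exponential L\'evy price with a finite moment of order $1+1/\delta$, and it contains the theorem of BCK. Two sharp thresholds appear, both new even in the original Brownian model with volatility $\sigma$ and linear impact. In that model, when $\rho=\lambda+r$, there is a positive shortfall if and only if $r-\lambda>\sigma^2/2$, and the shortfall per share on small orders is then linear in size. When $\rho<\lambda+r$, the value is finite if and only if $\rho>2\lambda+\sigma^2$. The optimal strategy then buys at low inventory and never closes the position.

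BCK leave open the effect of permanent impact and, more broadly, of a general impact function combined with a general resiliency. Theorem~\ref{thm:law} determines when their square-root law survives these changes, for sell-only strategies and $\rho>\lambda+r$. The answer is that the impact must have an instantaneous component that is linear at low speeds. Whenever there is an instantaneous component, permanent and transient components do not affect the leading order. Without one, a kernel behaving like $t^{-\gamma}$, $0<\gamma<1$, gives a shortfall per share of order at most $z^{1/(1+\gamma)}$ on an order of size $z$, and we find the exact coefficient. These statements concern small orders. We do not obtain the exact optimal strategy under transient impact.

Section 2 sets out the model and its relation to earlier work. Section 3 derives the integral equation, and Section 4 explains the case distinction and settles the two degenerate cases. Section 5 constructs a solution of the integral equation and Section 6 proves optimality. Section 7 returns to the ODE of the Brownian model. Section 8 studies small orders and Section 9 concludes.

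\section{Our model and related literature}

The unaffected price is $S_t=se^{L_t}$, where $s>0$ and $L$ is a L\'evy process on its canonical space with its natural filtration. Fix $\delta>0$ and put
\[
p:=1+\delta,\qquad \nu:=1/\delta,\qquad q:=1+\nu ,
\]
so that $p$ and $q$ are conjugate, $\nu p=q$ and $\delta q=p$. Let $\psi(\theta):=\log E[e^{\theta L_1}]$. Our one assumption on the price is
\begin{equation}\label{mom}
\psi(q)<\infty .
\end{equation}
The drift of $S$ is $\lambda:=\psi(1)$. By Doob's inequality, $\sup_{a\le t}S_a\in L^q$ for every $t$. This bound justifies dominated convergence in several places below.

Selling at rate $v$ moves the inventory according to
\[
dZ_t=(rZ_t-v_t)\,dt,\qquad Z_0=z>0,
\]
and the execution price is $S-\eta\sgn(v)|v|^\delta$ with $\eta>0$. The constants $r$ and $\rho$ are arbitrary real numbers. Put
\[
J_t(v):=E\int_0^t e^{-\rho a}\big(S_av_a-\eta|v_a|^p\big)\,da,\qquad J:=J_\infty .
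\]
A predictable $v$ is \emph{feasible} if $Z\ge0$ and $E\int_0^t|v_a|^p\,da<\infty$ for all $t$. It is \emph{admissible} if, in addition, it vanishes after $T:=\inf\{t:Z_t=0\}$ and the integrand of $J$ is absolutely integrable over $\Omega\times[0,\infty)$. Purchases are allowed, and controls that agree almost everywhere are identified. The value function and the shortfall per share are
\[
V(s,z):=\sup_{v\text{ admissible}}J(v),\qquad I(s,z):=1-\frac{V(s,z)}{sz}.
\]

The pressure to liquidate is measured by
\[
\kappa:=\rho-\lambda-r .
\]
We distinguish five cases, which are exhaustive and mutually exclusive.
\begin{center}
\begin{tabular}{lll}
\hline\hline
Case 1 & $\kappa>0$ & \\
Case 2 & $\kappa=0$ & $\psi'(1)<\delta r$\\
Case 3 & $\kappa<0$ & $\rho>\psi(q)$\\
Case 4 & $\kappa=0$ & $\psi'(1)\ge\delta r$\\
Case 5 & $\kappa<0$ & $\rho\le\psi(q)$\\
\hline
\end{tabular}
\end{center}
BCK treat Case 1 with $\delta=1$ and
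\begin{equation}\label{gbm}
L_t=(\lambda-\sigma^2/2)t+\sigma B_t,\qquad\sigma>0,
\end{equation}
where $B$ is a Brownian motion. They require controls to have moments of all orders. Under \eqref{gbm} the optimal controls found below have this property, so the difference is immaterial.

Power impact goes back to \citet{almgren}. Infinite horizons with risk aversion as the motive to sell are studied by \citet{ss} and, for an arithmetic L\'evy price and a convex trading cost, by \citet{lx}. The latter problem reduces to a deterministic one and degenerates when the drift is positive. Ours does not reduce in this way, because a geometric price changes the relative size of the impact over time. The deterministic problem does reappear as a small-order limit, and formula \eqref{D0} below is the value function of \citet{lx} for a linear holding cost, without their convexity assumptions. Bounding the gains from trade by the convex conjugate of the cost, as we do in Case 3, is the market bound of \citet{gr}.

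The transient impact model of Section 8 is due to \citet{gatheral}. For linear impact, a martingale price and a fixed horizon it is solved by \citet{gss}. For concave impact, \citet{cgl} found numerically that short bursts of trading are cheap. \citet{lee} used rapidly switching controls to prove that nonlinear impact combined with an integrable kernel permits price manipulation. This is why Section 8 excludes purchases, and our Lemma~\ref{lem:chat} is a sell-only use of the same device, which is classical in control theory \citep{young}.

\section{HJB equation and dimension reduction}

Define
\[
h(y):=\sup_{g\in\mathbb R}\,(yg-|g|^p)=\delta(|y|/p)^q,\qquad g(y):=\sgn(y)(|y|/p)^\nu ,
\]
where $g(y)$ is the unique maximizer. Then $H(y):=\sup_v(yv-\eta|v|^p)=\eta^{-\nu}h(y)$. If $\mathcal L$ is the generator of $S$, the Hamilton-Jacobi-Bellman (HJB) equation formally reads
\[
\mathcal LU+rzU_z-\rho U+N=0,\qquad N:=H(s-U_z).
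\]
It is compatible with the scaling
\begin{equation}\label{scale}
U(s,z)=s^q\eta^{-\nu}u(x),\qquad x=z(\eta/s)^\nu ,
\end{equation}
under which
\[
U=sz\,u(x)/x,\qquad U_z=su'(x),\qquad N=s^q\eta^{-\nu}h(1-u'(x)).
\]
We write $X_t:=Z_t(\eta/S_t)^\nu$ for the reduced state.

For a general L\'evy process we have no second derivatives at our disposal. We therefore use the integrated, or mild, form of the equation, a standard notion in infinite-dimensional control \citep{fgs}. Let
\[
\T_tF(s,z):=e^{-\rho t}E\big[F(se^{L_t},ze^{rt})\big]
\]
be the semigroup of a trader who does nothing.

\begin{definition}
A solution of $\mathrm{IE}$ is a concave nondecreasing function $u\in C^1[0,\infty)$ with $u'(0)\ge1$ such that
\begin{equation}\label{IE}
u(x)=E\int_0^\infty e^{-\rho t+qL_t}\,h\big(1-u'(xe^{rt-\nu L_t})\big)\,dt\qquad\text{for all }x>0.
\end{equation}
\end{definition}

Equation \eqref{IE} says that $U=\int_0^\infty\T_tN\,dt$. By the semigroup property it is equivalent to the pair of conditions
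\begin{align}
&U=\T_tU+\int_0^t\T_aN\,da\quad\text{for all }t>0,\label{mild}\\
&\T_tU\to0\quad\text{as }t\to\infty,\label{tail}
\end{align}
for all $s,z>0$. The inequality $u'(0)\ge1$ replaces the Dirichlet condition $u(0)=0$ of BCK. It says that a trader with no inventory does not wish to sell, and it is a state-constraint condition in the spirit of \citet{soner}.

\section{Probabilistic interpretation of the five cases}

It is convenient to absorb interest and discounting by setting
\[
P_t:=e^{(r-\rho)t}S_t,\qquad Y_t:=e^{-rt}Z_t,\qquad w_t:=e^{-rt}v_t,\qquad m:=pr-\rho .
\]
Then $dY=-w\,dt$, the process $e^{\kappa t}P_t$ is a martingale, and the integrand of $J$ is $P_tw_t-\eta e^{mt}|w_t|^p$.

\begin{lemma}\label{lem:id}
If $v$ is feasible, or if $v$ is predictable with $v\ge0$ and $Z\ge0$, then
\begin{equation}\label{id}
E\int_0^tP_aw_a\,da=sz-E[P_tY_t]-\kappa E\int_0^tP_aY_a\,da .
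\end{equation}
In particular the left side is at most $sz$ when $\kappa\ge0$.
\end{lemma}

\begin{proof}
By the martingale property the left side is $E[e^{\kappa t}P_t\int_0^te^{-\kappa a}w_a\,da]$. The inner integral equals $z-e^{-\kappa t}Y_t-\kappa\int_0^te^{-\kappa a}Y_a\,da$. Use the martingale property once more.
\end{proof}

When $\kappa=0$, waiting costs nothing on average, and the issue is whether the inventory can be sold slowly enough. Let $Q$ be the law with density $e^{L_t-\lambda t}$ on each $\mathcal F_t$. Under $Q$ the process $L$ is L\'evy with finite mean $\psi'(1)$. Put
\[
\Lambda:=\int_0^\infty e^{\nu L_t-rt}\,dt .
\]
For a L\'evy process $\xi$ with finite mean, $\int_0^\infty e^{-\xi_t}dt$ is almost surely finite if $E\xi_1>0$ and almost surely infinite otherwise \citep[Theorem 1]{by}. Hence $\Lambda<\infty$ $Q$-a.s.\ in Case 2 and $\Lambda=\infty$ $Q$-a.s.\ in Case 4.

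When $\kappa<0$, a round trip is profitable. Let $s=1$, and take $w=-\varepsilon$ on $(0,1]$ and $w=\varepsilon$ on $(1,2]$. The expected gain is
\[
\varepsilon\Big(\int_1^2e^{-\kappa a}da-\int_0^1e^{-\kappa a}da\Big)-O(\varepsilon^p),
\]
which is a number $c_0>0$ for small $\varepsilon$. For general $s$ we multiply the rates by $s^\nu$ and obtain
\begin{equation}\label{trip}
\text{a round trip on $[0,2]$ with expected gain }c_0s^q .
\end{equation}
It never lowers $Y$ below its initial value, so it is admissible for every $z>0$.

\begin{proposition}\label{prop:deg}
In Case 4, $V(s,z)=sz$ and no admissible control is optimal. In Case 5, $V(s,z)=\infty$.
\end{proposition}

\begin{proof}
In Case 4, Lemma~\ref{lem:id} gives $J(v)\le sz-\eta E\int_0^\infty e^{-\rho t}|v_t|^pdt$. Thus $J(v)<sz$ for $v\ne0$, while $J(0)=0$. Now sell at rate $v_t=\varepsilon S_{t-}^\nu$ until $T$, where $\eta\varepsilon^\delta<1$. The integrand of $J$ is $(1-\eta\varepsilon^\delta)P_tw_t\ge0$, and $P_t=se^{L_t-\lambda t}$. Therefore
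\[
J_t(v)=(1-\eta\varepsilon^\delta)\,s\,E^Q\Big[z\wedge\varepsilon s^\nu\int_0^te^{\nu L_a-ra}da\Big]\longrightarrow(1-\eta\varepsilon^\delta)sz\quad\text{as }t\to\infty .
\]
Let $\varepsilon\searrow0$.

In Case 5, perform the round trip \eqref{trip} on $[2j,2j+2]$, scaled by $S_{2j}^\nu$, for $j=0,\dots,n-1$. This admissible control earns $c_0s^q\sum_{j<n}e^{2j(\psi(q)-\rho)}\ge nc_0s^q$.
\end{proof}

\section{Solution of the integral equation}

We obtain a solution of IE from an auxiliary problem in which trading may continue after the inventory has reached zero. Unlike the original problem, it has a convex set of controls. Let $\mathcal C(z)$ be the set of feasible controls that vanish after some deterministic time, and let
\[
W(s,z):=\sup_{v\in\mathcal C(z)}J(v),\qquad z>0 .
\]
Below, $c$ denotes a finite constant that may change from line to line.

\begin{proposition}\label{prop:ex}
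In Cases 1--3, $W$ has the form \eqref{scale}, where $u$ is a solution of $\mathrm{IE}$. In Cases 1 and 2 one has $u(0)=0$, $u'(0)=1$ and $u'(\infty)=0$. In Case 3, $u$ is bounded, $u(0)>0$ and $u'(0)>1$.
\end{proposition}

\begin{proof}
\emph{Step 1) Shape.} Write $J=R-C$, where $R(v):=E\int_0^\infty P_tw_t\,dt$ and $C(v):=\eta E\int_0^\infty e^{mt}|w_t|^pdt$. In Cases 1 and 2 we have $R\le sz$ by Lemma~\ref{lem:id}. In Case 3, H\"older's inequality gives $R\le cC^{1/p}$, and
\begin{equation}\label{mb}
W\le\int_0^\infty e^{-\rho t}E[H(S_t)]\,dt=\frac{s^q\eta^{-\nu}h(1)}{\rho-\psi(q)} .
\end{equation}
So $W$ is finite. It is nonnegative. It is concave and nondecreasing in $z$, because $J$ is concave, the constraint $Z\ge0$ is linear in $(z,v)$, and $\mathcal C(z)$ increases with $z$. The substitution $(s,z,v)\mapsto(\theta s,\theta^\nu z,\theta^\nu v)$ multiplies $J$ by $\theta^q$, which gives \eqref{scale}. We extend $u$ and $W$ to $z=0$ by continuity. By concavity, $u(x)\le c(1+x)$.

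\emph{Step 2) Differentiability.} We use the argument of \citet{bs}. Take a maximizing sequence $v^n\in\mathcal C(z)$ with $J(v^n)\ge0$. Then $0\le C(v^n)\le R(v^n)$, so both sequences are bounded by Step 1. Along a subsequence they converge to some $C_*$ and $R_*$. Since $\theta v^n\in\mathcal C(\theta z)$,
\[
W(s,\theta z)\ge\theta R_*-\theta^pC_*\qquad\text{for all }\theta>0,
\]
with equality at $\theta=1$. A concave function touched from below by a smooth function is differentiable at the point of contact. Hence $u\in C^1(0,\infty)$.

\emph{Step 3) Dynamic programming.} Let $\Phi(t,y):=e^{-\rho t}W(S_t,e^{rt}y)$. We claim that
\begin{align}
J(v)&\le J_t(v)+E\Phi(t,Y_t)&&\text{for }v\in\mathcal C(z),\label{dp1}\\
W(s,z)&\ge J_t(v)+E\Phi(t,Y_t)&&\text{for bounded deterministic $v$ with $Z>0$ on }[0,t].\label{dp2}
\end{align}
For \eqref{dp1}, condition on the path up to $t$. The remainder of $v$ is then a control for the independent L\'evy process $L_{t+\cdot}-L_t$, and almost surely it belongs to $\mathcal C(z')$ for every $z'>Z_t$.

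For \eqref{dp2}, choose $0<x_1<\dots<x_n<x_{n+1}=\infty$ and $\varepsilon$-optimal controls $v^j$ for the initial data $(1,\eta^{-\nu}x_j)$, $j\le n$. Follow $v$ until $t$. Afterwards, on $\{x_j\le X_t<x_{j+1}\}$ use $S_t^\nu v^j$ driven by $L_{t+\cdot}-L_t$, and on $\{X_t<x_1\}$ do nothing. This control lies in $\mathcal C(z)$. On the $j$-th event its conditional gain after $t$ is at least $e^{-\rho t}S_t^q(\eta^{-\nu}u(x_j)-\varepsilon)$. Let $\varepsilon\searrow0$ and refine the grid to a dense subset of $(0,\infty)$. Monotone convergence gives \eqref{dp2}.

\emph{Step 4) $u'(0)$ is finite.} Put $N:=H(s-W_z)$ and $N_\varepsilon:=(W-\T_\varepsilon W)/\varepsilon$. Taking $v=0$ in \eqref{dp2} shows that $N_\varepsilon\ge0$. Taking $w$ equal to a constant $\omega\in\mathbb R$ gives, for small $\varepsilon$,
\[
N_\varepsilon(s,z)\ge\frac{J_\varepsilon(v)}{\varepsilon}+E\,\frac{\Phi(\varepsilon,z-\omega\varepsilon)-\Phi(\varepsilon,z)}{\varepsilon}.
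\]
For $y\ge z/2$ and $\varepsilon\le1$, concavity gives $0\le\Phi_y(\varepsilon,y)\le\Phi(\varepsilon,y)/y\le c(S_\varepsilon+S_\varepsilon^q)$. By dominated convergence the right side tends to $(s-W_z)\omega-\eta|\omega|^p$. Maximizing over $\omega$ yields
\begin{equation}\label{liminf}
\liminf_{\varepsilon\searrow0}N_\varepsilon\ge N .
\end{equation}
The map $a\mapsto\T_aW(s,z)$ is continuous, by dominated convergence and stochastic continuity of $L$. Therefore
\begin{equation}\label{avg}
\int_0^t\T_aN_\varepsilon\,da=\frac1\varepsilon\int_0^\varepsilon\T_aW\,da-\frac1\varepsilon\int_t^{t+\varepsilon}\T_aW\,da\longrightarrow W-\T_tW .
\end{equation}
Fatou's lemma gives $W\ge\int_0^1\T_aN\,da$. Let $z\searrow0$ and apply it again:
\[
u(0)\ge h\big(1-u'(0+)\big)\int_0^1e^{(\psi(q)-\rho)a}da,\qquad h(-\infty):=\infty .
\]
Hence $u'(0+)<\infty$ and $u\in C^1[0,\infty)$.

\emph{Step 5) Proof of \eqref{mild}.} By concavity, $\Phi(\varepsilon,Y_\varepsilon)\le\Phi(\varepsilon,z)-\Phi_y(\varepsilon,z)\int_0^\varepsilon w_a\,da$. Insert this in \eqref{dp1} and maximize the integrand pointwise over $w_a$ to obtain
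\[
N_\varepsilon(s,z)\le\frac1\varepsilon E\int_0^\varepsilon e^{-\nu ma}H\big(P_a-\Phi_y(\varepsilon,z)\big)\,da .
\]
We now know that $0\le\Phi_y(\varepsilon,z)\le u'(0)P_\varepsilon$. So the right side is at most $cs^q$, uniformly in $z$ and $\varepsilon\le1$, and it tends to $N$ as $\varepsilon\searrow0$. Together with \eqref{liminf} this gives $N_\varepsilon\to N$. Dominated convergence in \eqref{avg} proves \eqref{mild} for $W$.

\emph{Step 6) Proof of \eqref{tail}.} In Case 1 we have $\T_tW\le sze^{-\kappa t}$. In Case 3, \eqref{mb} gives $\T_tW\le cs^qe^{(\psi(q)-\rho)t}$. In Case 2, for $v\in\mathcal C(z)$ vanishing after time $n$,
\[
J(v)=sE^Q\int_0^n\big(w_a-\eta e^{\delta ra}S_a^{-1}|w_a|^p\big)\,da .
\]
The integral is at most $z$, because $Y_n\ge0$. By pointwise maximization it is also at most $h(1)(s/\eta)^\nu\Lambda$. Hence
\begin{equation}\label{sub}
\frac{u(x)}x\le E^Q\Big[1\wedge\frac{h(1)\Lambda}{x}\Big]\longrightarrow0\quad\text{as }x\to\infty .
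\end{equation}
Moreover $\T_tW=szE^Q[u(X^0_t)/X^0_t]$, where $X^0_t:=xe^{rt-\nu L_t}\to\infty$ $Q$-a.s.\ by the law of large numbers. So \eqref{tail} holds in all three cases.

\emph{Step 7) Boundary behaviour in Cases 1 and 2.} We have $0\le u(x)\le x$. The control $w=\sqrt z$ on $[0,\sqrt z]$ earns $sz-o(z)$ as $z\searrow0$. Thus $u(0)=0$ and $u'(0)=1$. In Case 2, $u'(\infty)=0$ follows from \eqref{sub}. In Case 1, \eqref{mild} and $0\le u'\le1$ give
\[
W\le sze^{-\kappa t}+\int_0^te^{-\rho a}E[H(S_a)]\,da .
\]
Hence $u'(\infty)\le e^{-\kappa t}$ for every $t$, so $u'(\infty)=0$.

\emph{Step 8) Boundary behaviour in Case 3.} The function $u$ is bounded by \eqref{mb}, and $u(0)>0$ by \eqref{trip}. Suppose that $u'(0)\le1$. Then $\Phi(t,y)\le\Phi(t,0)+P_ty$, and \eqref{dp1} and \eqref{id} give, for $v\in\mathcal C(z)$,
\[
J(v)\le e^{(\psi(q)-\rho)t}W(s,0)+sz+E\int_0^t\big(|\kappa|P_aY_a-\eta e^{ma}|w_a|^p\big)\,da .
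\]
Let $t\le1$ and $P^*:=\sup_{a\le1}P_a$. Since $Y_a\le z+\int_0^t|w|$, the last expectation is at most
\[
cz+E\int_0^t\big(|\kappa|tP^*|w_a|-\eta e^{ma}|w_a|^p\big)\,da\le cz+ct^{1+q}.
\]
Take the supremum over $v$ and let $z\searrow0$. This gives $(1-e^{(\psi(q)-\rho)t})W(s,0)\le ct^{1+q}$, which is false for small $t$. Hence $u'(0)>1$.
\end{proof}

\section{Optimality}

We now show that every solution of IE yields the value function of the original problem. The next lemma takes the place of It\^o's formula.

\begin{lemma}\label{lem:ver}
Let $u$ solve $\mathrm{IE}$ and let $U$ be given by \eqref{scale}. For every feasible $v$,
\begin{equation}\label{ver}
J_t(v)=U(s,z)-e^{-\rho t}E[U(S_t,Z_t)]-E\int_0^te^{-\rho a}\Delta_a\,da,
\end{equation}
where $\Delta:=H(S-U_z)-(S-U_z)v+\eta|v|^p\ge0$ and $U_z$ is evaluated at $(S,Z)$.
\end{lemma}

\begin{proof}
Put $\Phi(a,y):=e^{-\rho a}U(S_a,e^{ra}y)$ and $\Theta(a,y):=e^{-\rho a}N(S_a,e^{ra}y)$. Since $u'$ is bounded, for $a\le t$ and $y\ge0$ we have
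\[
0\le\Phi\le c(S_a^q+S_ay),\qquad0\le\Phi_y\le cS_a,\qquad0\le\Theta\le cS_a^q .
\]
By continuity \eqref{mild} also holds at $z=0$. Let $t_j:=jt/n$. Independence of increments and \eqref{mild} give
\[
E\big[\Phi(t_{j+1},Y_{t_j})-\Phi(t_j,Y_{t_j})\big]=-E\int_{t_j}^{t_{j+1}}\Theta(a,Y_{t_j})\,da .
\]
Along each path,
\[
\Phi(t_{j+1},Y_{t_{j+1}})-\Phi(t_{j+1},Y_{t_j})=-\int_{t_j}^{t_{j+1}}\Phi_y(t_{j+1},Y_a)w_a\,da .
\]
Take expectations, sum over $j$ and let $n\to\infty$. The process $S$ is right-continuous, $Y$ and $u'$ are continuous, and the bounds above allow dominated convergence. We obtain
\[
E\Phi(t,Y_t)-U(s,z)=-E\int_0^te^{-\rho a}\big(H(S-U_z)+U_zv\big)\,da .
\]
Adding $J_t(v)$ to both sides gives \eqref{ver}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\delta,\eta,s,z>0$ and $\rho,r\in\mathbb R$, and assume \eqref{mom}. The following are equivalent: $V(s,z)$ is finite and attained; $\mathrm{IE}$ has a solution; one of Cases 1--3 holds. When they hold, the solution $u$ is unique,
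\[
V(s,z)=s^q\eta^{-\nu}u\big(z(\eta/s)^\nu\big),
\]
and the unique optimal control is
\begin{equation}\label{fb}
v^*_t=(S_{t-}/\eta)^\nu\,g\big(1-u'(X^*_{t-})\big),\qquad X^*=Z^*(\eta/S)^\nu .
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] In Cases 1 and 2, $0<V(s,z)<sz$ and $v^*\ge0$.
\item[(ii)] In Case 3, $V$ is bounded in $z$ and $V(s,0+)>0$. There is $x_*>0$ such that $v^*_t<0$ whenever $X^*_{t-}<x_*$, and $T=\infty$ almost surely.
\item[(iii)] In Case 4, $V(s,z)=sz$ and the value is not attained.
\item[(iv)] In Case 5, $V(s,z)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be any solution of IE. In Steps 1--3 we make no assumption about which case holds.

\emph{Step 1) The feedback control.} In terms of $Y$, rule \eqref{fb} reads $Y'=\beta(t,Y)$ for almost every $t$, where
\[
\beta(t,y):=-e^{-rt}(S_t/\eta)^\nu\,g\Big(1-u'\big(y^+e^{rt}(\eta/S_t)^\nu\big)\Big).
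\]
Along each path $\beta$ is bounded on bounded time intervals, and it is continuous and nonincreasing in $y$. Carath\'eodory's theorem gives a global solution $Y^*$. It is unique, since the distance between two solutions cannot increase. By uniqueness it is the limit of the Euler approximations, so it is adapted. As $|v^*_t|\le cS_{t-}^\nu$, we have $E\int_0^t|v^*_a|^pda<\infty$. Also $\Delta=0$ almost everywhere along $v^*$.

\emph{Step 2) $v^*$ is admissible and $J(v^*)=U$.} Suppose first that $u'(0)=1$. Then $\beta\le0$, and $\beta(t,y)=0$ for $y\le0$. So $Y^*$ is nonincreasing and is absorbed at zero. By monotonicity of $U$ and \eqref{tail},
\[
0\le e^{-\rho t}E[U(S_t,Z^*_t)]\le\T_tU(s,z)\to0,
\]
and \eqref{ver} gives $J_t(v^*)\to U(s,z)$. The integrand of $J$ is nonnegative because $0\le g(1-u')\le1$. It is therefore integrable.

Suppose next that $u'(0)>1$. Along each path $S$ is bounded away from zero on bounded time intervals. On such an interval $\beta(t,y)>0$ for all sufficiently small $y$, uniformly in $t$. Hence $Y^*$ never reaches zero. Letting $x\searrow0$ in \eqref{IE}, Fatou's lemma gives
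\[
u(0)\ge h(1-u'(0))\int_0^\infty e^{(\psi(q)-\rho)t}dt .
\]
This forces $\rho>\psi(q)$, and then \eqref{IE} shows that $u$ is bounded. Both $e^{-\rho t}U(S_t,Z^*_t)$ and the absolute value of the integrand of $J$ are at most $ce^{-\rho t}S_t^q$, whose expectation decays exponentially. Again $v^*$ is admissible and $J(v^*)=U(s,z)$.

\emph{Step 3) Optimality and uniqueness.} Since $U\ge0$, letting $t\to\infty$ in \eqref{ver} gives
\[
J(v)\le U(s,z)-E\int_0^\infty e^{-\rho a}\Delta_a\,da
\]
for every admissible $v$. Hence $V=U$, which also shows that IE has at most one solution. If $v$ is optimal, then $\Delta=0$ almost everywhere. The maximizer in the definition of $H$ is unique, so the process $Y$ generated by $v$ solves $Y'=\beta(t,Y)$. Thus $Y=Y^*$ and $v=v^*$.

\emph{Step 4) The five cases.} By Proposition~\ref{prop:ex}, IE has a solution in Cases 1--3. By Steps 1--3, a solution makes $V$ finite and attained. By Proposition~\ref{prop:deg}, this is impossible in Cases 4 and 5. This proves the equivalence, together with (iii) and (iv).

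In Cases 1 and 2, $u(0)=0$ and $u'(0)=1$. So $V>0$, $v^*\ge0$ and $v^*\neq0$, and Lemma~\ref{lem:id} gives $V\le sz-C(v^*)<sz$. Finally, (ii) follows from Proposition~\ref{prop:ex} and Step 2.
\end{proof}

Consider the model \eqref{gbm} with $\delta=1$, where $\psi'(1)=\lambda+\sigma^2/2$ and $\psi(2)=2\lambda+\sigma^2$. A martingale price with $\sigma=0.2$ and $r=\rho$ falls in Case 4 for $r\le0.02$ and in Case 2 for $r>0.02$. Thus interest above two percent makes the shortfall unavoidable, although the discounted value of an untouched inventory is a martingale. The reason is that a growing inventory cannot be sold arbitrarily slowly.

Case 3 is the range $2\lambda+\sigma^2<\rho<\lambda+r$. There $V(s,0+)>0$, because even a tiny position keeps alive the option to buy and resell. This is consistent with the result of \citet{bcw} that for $\kappa<0$ the HJB equation has no continuous solution vanishing at $z=0$.

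\section{Boundary value problems for geometric Brownian motion}

Under \eqref{gbm} the HJB equation reduces to
\begin{equation}\label{ode}
\tfrac12\sigma^2\nu^2x^2u''+\big(r-\nu\psi'(q)+\tfrac12\sigma^2\nu^2\big)xu'+(\psi(q)-\rho)u+h(1-u')=0,\qquad x>0 .
\end{equation}

\begin{proposition}\label{prop:bvp}
Assume \eqref{gbm} and one of Cases 1--3. The solution of $\mathrm{IE}$ is the only concave nondecreasing $u\in C^1[0,\infty)\cap C^2(0,\infty)$ that solves \eqref{ode} and satisfies
\begin{align*}
&u(0)=0,\quad u'(0)=1,\quad u'(\infty)=0&&\text{in Cases 1 and 2},\\
&u'(0)>1,\quad u\text{ bounded}&&\text{in Case 3}.
\end{align*}
\end{proposition}

\begin{proof}
Let $u$ solve IE. The boundary conditions were established in Proposition~\ref{prop:ex}. Put $\phi(\xi):=u(e^\xi)$ and $\chi(\xi):=h(1-u'(e^\xi))$. Then \eqref{mild} reads $\phi=\mathsf G_t\phi+\int_0^t\mathsf G_a\chi\,da$, where
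\[
\mathsf G_t\phi(\xi):=E\big[e^{-\rho t+qL_t}\phi(\xi+rt-\nu L_t)\big].
\]
This is a Gaussian convolution semigroup with generator
\[
\mathsf A=\tfrac12\sigma^2\nu^2\partial^2+(r-\nu\psi'(q))\partial+\psi(q)-\rho .
\]
Integrate against a smooth compactly supported function, divide by $t$ and let $t\searrow0$. We get $\mathsf A\phi=-\chi$ in the sense of distributions. As $\phi\in C^1$ and $\chi$ is continuous, $\phi\in C^2$ and \eqref{ode} holds.

Conversely, let $u$ have the stated properties. It\^o's formula applied to $e^{-\rho t}U(S_t,ze^{rt})$ gives \eqref{mild}. The stochastic integral is a martingale because $|sU_s|\le c(s^q+sz)$. The argument of Step 6 in Proposition~\ref{prop:ex} gives \eqref{tail}. It needs only $0\le u\le x$ in Case 1, the same together with $u(x)/x\to0$ in Case 2, and boundedness in Case 3. So $u$ solves IE, and Theorem~\ref{thm:main} gives uniqueness.
\end{proof}

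In Case 1 with $\delta=1$, the function $u_\infty$ defined by $u_\infty(\sigma^2x)=\sigma^2u(x)$ solves the boundary value problem of BCK. Formula \eqref{fb} becomes $v^*=S(1-u_\infty'(\eta\sigma^2Z^*/S))/(2\eta)$, and we recover their theorem.

\section{Price impact of small orders}

We shall use the monotone density theorem \citep[Section 1.7]{bgt} in the following form. If $F$ is convex, $F(0)=0$ and $F(y)\sim cy^\beta$ as $y\searrow0$, with $c>0$ and $\beta>1$, then every subgradient of $F$ at $y$ is asymptotic to $c\beta y^{\beta-1}$.

\subsection{General impact function and resiliency}

In this subsection we assume $\kappa>0$ and fix $s$. Let $f$ be continuous and nondecreasing on $[0,\infty)$, with $f(0)=0<f(v)$ for $v>0$. The resiliency consists of a point mass $G_0\ge0$ at zero and a locally integrable kernel $K\ge0$. The execution price is $S_t-\Pi_t$, where
\[
\Pi_t:=G_0f(v_t)+\int_0^tK(t-a)f(v_a)\,da .
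\]
A constant $K$ represents permanent impact. Controls are predictable, with $v\ge0$ and $Z\ge0$. We again write $V$ for the supremum of $E\int_0^\infty e^{-\rho t}(S_t-\Pi_t)v_t\,dt$, and we put $D(z):=sz-V$ and $I(z):=D(z)/(sz)$. Since $E[P_tY_t]\le sze^{-\kappa t}$, Lemma~\ref{lem:id} gives
\begin{equation}\label{D}
D(z)=\inf_vE\int_0^\infty e^{-\rho t}\big(\kappa S_tZ_t+v_t\Pi_t\big)\,dt .
\end{equation}

Let $k:=\kappa s$. For $G_0>0$ define
\[
H_f(y):=\sup_{v\ge0}\big(yv-G_0vf(v)\big),\qquad0\le y<G_0f(\infty).
\]
The supremum is attained. The function $H_f$ is convex, vanishes at zero and is positive elsewhere, so it is continuous and strictly increasing. For small arguments we may therefore set
\begin{equation}\label{D0}
\ell(y):=H_f^{-1}(ky),\qquad D_0(z):=\int_0^z\ell(y)\,dy .
\end{equation}

\begin{theorem}\label{thm:law}
Under the assumptions of this subsection the following hold as $z\searrow0$.
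\begin{enumerate}
\item[(i)] If $G_0>0$, then $D(z)\sim D_0(z)$. This asymptotic shortfall is achieved by deterministic schedules that do not depend on $K$.
\item[(ii)] If $G_0=0$, then $I(z)=o(\sqrt z)$. If also $\liminf_{v\to\infty}f(v)/v=0$, then $I(z)=0$ for every $z>0$.
\item[(iii)] Suppose $G_0=0$ and $K(t)\sim t^{-\gamma}$ as $t\searrow0$, with $0<\gamma<1$. Put $\eta_*:=\inf_{v>0}f(v)/v$, $\alpha:=(1+\gamma)/2$ and $A_\gamma:=\pi/(\mathrm B(\alpha,\alpha)\cos(\pi\gamma/2))$, where $\mathrm B$ is the beta function. Then
\[
\frac{I(z)}{z^{1/(1+\gamma)}}\longrightarrow\frac{\kappa(1+\gamma)^2}{2\gamma(2+\gamma)}\Big(\frac{2\gamma A_\gamma\eta_*}{\kappa s}\Big)^{1/(1+\gamma)} .
\]
\item[(iv)] The ratio $I(z)/\sqrt z$ has a finite positive limit if and only if $G_0>0$ and $f'(0)$ exists in $(0,\infty)$. In that event
\[
I(z)\sim\tfrac43\sqrt{\kappa G_0f'(0)z/s}.
\]
\end{enumerate}
\end{theorem}

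The proof rests on two lemmas. For a deterministic sell-only schedule put
\[
\mathcal K_t(v):=\int_0^t(kZ_a+v_a\Pi_a)\,da .
\]

\begin{lemma}\label{lem:loc}
For $\varepsilon\in(0,1)$ and all sufficiently small $t_0>0$ one has $D(z)\ge(1-\varepsilon)^2\inf_v\mathcal K_{t_0}(v)$ for every $z$, the infimum being over deterministic schedules. If a deterministic $v$ liquidates by time $\tau$, then $D(z)\le e^{(|\rho|+|\lambda|)\tau}\mathcal K_\tau(v)$.
\end{lemma}

\begin{proof}
For small $t_0$, with probability at least $1-\varepsilon$ we have $e^{-\rho t}\min(1,S_t/s)\ge1-\varepsilon$ on $[0,t_0]$. The integrand in \eqref{D} is nonnegative, so the first claim follows path by path. The second follows from \eqref{D} and $ES_t=se^{\lambda t}$.
\end{proof}

\begin{lemma}\label{lem:chat}
Let $G_0=0$, $b>0$ and $\theta:=f(b)/b$. Let $\varphi$ be a bounded probability density on $[0,1]$, and suppose that $e^{|r|\tau}z\|\varphi\|_\infty\le b\tau$. Then, with $c_1:=|\rho|+|\lambda|+2|r|$,
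\begin{equation}\label{chat}
D(z)\le e^{c_1\tau}\Big[kz\tau\int_0^1t\varphi(t)\,dt+\theta z^2\int_0^1\!\!\int_0^tK(\tau(t-a))\varphi(t)\varphi(a)\,da\,dt\Big].
\end{equation}
\end{lemma}

\begin{proof}
The schedule $\bar v_t:=e^{rt}z\varphi(t/\tau)/\tau$ liquidates by time $\tau$ and satisfies $\bar v\le b$. Divide $[0,\tau]$ into $n$ equal cells. On each cell let $v^n$ equal $b$ on an initial subinterval and $0$ on the rest, in such a way that $e^{-rt}v^n_t$ and $e^{-rt}\bar v_t$ have the same integral over the cell.

Then $v^n$ liquidates by time $\tau$, the inventories converge uniformly, and $v^n\to\bar v$ weak-$*$ in $L^\infty[0,\tau]$. Since $f(v^n)=\theta v^n$ and $K$ is integrable on $[0,\tau]$, the impact of $v^n$ converges pointwise and boundedly to $\theta K*\bar v$. Hence $\mathcal K_\tau(v^n)$ converges to the cost of $\bar v$ under the linear impact function $\theta v$. That cost is at most $e^{2|r|\tau}$ times the bracket in \eqref{chat}. Apply Lemma~\ref{lem:loc}.
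\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Step 1) Lower bound in (i).} By the definition of $\ell$,
\begin{equation}\label{fen}
ky+G_0vf(v)\ge\ell(y)v\qquad\text{for all }v\ge0 .
\end{equation}
Fix $\varepsilon$ and $t_0$ as in Lemma~\ref{lem:loc}. For small $z$, every schedule satisfies $|r|\ell(Z_t)\le\varepsilon k$ on $[0,t_0]$, because $Z_t\le ze^{|r|t_0}$. Hence
\[
-\frac{d}{dt}D_0(Z_t)=\ell(Z_t)(v_t-rZ_t)\le(1+\varepsilon)(kZ_t+v_t\Pi_t),
\]
and $(1+\varepsilon)\mathcal K_{t_0}(v)\ge D_0(z)-D_0(Z_t)$ for all $t\le t_0$.

Suppose that $\mathcal K_{t_0}(v)\le D_0(z)$. Then for some $t\le t_0$ we have $Z_t\le D_0(z)/(kt_0)$, which is at most $\varepsilon z$ for small $z$. Convexity gives $D_0(Z_t)\le\varepsilon D_0(z)$. So every schedule satisfies $\mathcal K_{t_0}(v)\ge D_0(z)(1-\varepsilon)/(1+\varepsilon)$, and $\liminf D/D_0\ge1$.

\emph{Step 2) Upper bound in (i).} Let $b(y)$ be the largest $v$ giving equality in \eqref{fen}. It is nondecreasing in $y$, and it is a subgradient of $H_f$ at $\ell(y)$. The function $\ell$ is concave and continuous with $\ell(0)=0$, and $\ell'(y)=k/b(y)$ almost everywhere. Therefore $\int_0^zdy/b(y)=\ell(z)/k$. Also $b(y)\ge ky/\ell(y)$, so $|r|y\le\varepsilon b(y)$ for small $y>0$.

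Define $Z_t$ by $t=\int_{Z_t}^zdy/(b(y)-ry)$ until it reaches zero. This is the inventory of the schedule $v_t=b(Z_t)$, which does not involve $K$. It liquidates at a time $\tau\le\ell(z)/((1-\varepsilon)k)$, which tends to zero, and
\[
\int_0^\tau\big(kZ_t+G_0v_tf(v_t)\big)\,dt=\int_0^z\frac{\ell(y)b(y)}{b(y)-ry}\,dy\le\frac{D_0(z)}{1-\varepsilon}.
\]
Since $f$ is nondecreasing, $v_tf(v_a)\le v_tf(v_t)+v_af(v_a)$. The contribution of $K$ to $\mathcal K_\tau(v)$ is therefore at most
\[
2\int_0^\tau K(a)\,da\int_0^\tau v_tf(v_t)\,dt=o(D_0(z)).
\]
Lemma~\ref{lem:loc} completes the proof of (i).

\emph{Step 3) Proof of (ii).} With $\varphi=1$, inequality \eqref{chat} gives
\[
D(z)\le e^{c_1\tau}\Big[\frac{kz\tau}2+\frac{\theta z^2}{\tau}\int_0^\tau K(a)\,da\Big].
\]
Taking $b=1$ and $\tau=\varepsilon\sqrt z$ shows that $\limsup D(z)/z^{3/2}\le k\varepsilon/2$ for every $\varepsilon>0$. For the second claim fix $z$ and $\tau$, let $b\to\infty$ along a sequence with $\theta\to0$, and then let $\tau\searrow0$.

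\emph{Step 4) An equilibrium density.} The next three steps use the standard variational argument for Riesz energies in an external field. We need two identities of \citet{ps}: for $0\le t\le1$,
\[
\int_0^1\frac{(a(1-a))^{\alpha-1}}{|t-a|^\gamma}\,da=\frac{\pi}{\cos(\pi\gamma/2)},\qquad
\int_0^1\frac{(a(1-a))^{\alpha-1}(2a-1)}{|t-a|^\gamma}\,da=\frac{\pi\gamma(2t-1)}{\cos(\pi\gamma/2)} .
\]
Let $\varphi_*(a):=2a^{\alpha-1}(1-a)^\alpha/\mathrm B(\alpha,\alpha)$, a probability density on $[0,1]$. Then
\begin{equation}\label{pot}
\int_0^1|t-a|^{-\gamma}\varphi_*(a)\,da\ge A_\gamma(1+\gamma-2\gamma t)\quad\text{for }t\ge0,\text{ with equality on }[0,1].
\end{equation}
The equality follows by subtracting the two identities. On $[1,\infty)$ the left side is continuous and convex. Its right derivative at $1$ is $-2\gamma\mathrm B(\alpha,1-\alpha)/\mathrm B(\alpha,\alpha)=-2\gamma A_\gamma$, which proves the inequality.

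Write $\langle\mu_1,\mu_2\rangle:=\iint|t-a|^{-\gamma}\mu_1(t)\mu_2(a)\,da\,dt$. The mean of $\varphi_*$ is $(1+\gamma)/(2(2+\gamma))$, so \eqref{pot} gives $\frac12\langle\varphi_*,\varphi_*\rangle=A_\gamma(1+\gamma)/(2+\gamma)$. For $\theta>0$ put
\[
\tau_\theta:=(2\gamma A_\gamma\theta z/k)^{1/(1+\gamma)},\qquad\mu_\theta(t):=z\varphi_*(t/\tau_\theta)/\tau_\theta .
\]
Scaling then yields
\begin{equation}\label{val}
k\int t\mu_\theta(t)\,dt+\frac\theta2\langle\mu_\theta,\mu_\theta\rangle=kz\tau_\theta\,\frac{(1+\gamma)^2}{2\gamma(2+\gamma)}=:D_\theta(z).
\end{equation}
Assertion (iii) says that $(D(z)-D_{\eta_*}(z))/z^{1+1/(1+\gamma)}\to0$, where the right side of \eqref{val} is read as zero if $\eta_*=0$.

\emph{Step 5) Upper bound in (iii).} Fix $b>0$ and $\theta=f(b)/b$. Apply Lemma~\ref{lem:chat} with $\tau=\tau_\theta$ and with $\varphi$ equal to $\min(\varphi_*,n)$, normalized to have mass one. This is allowed for small $z$, because $z/\tau_\theta\to0$. Let $z\searrow0$, using $K(t)\sim t^{-\gamma}$, and then let $n\to\infty$. By monotone convergence and \eqref{val}, $\limsup D/D_\theta\le1$. Letting $\theta$ tend to $\eta_*$ gives the upper bound. This also settles the case $\eta_*=0$.

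\emph{Step 6) Lower bound in (iii).} Let $\theta=\eta_*>0$ and $\mu=\mu_\theta$, so that $f(v)\ge\theta v$ for all $v$. For sufficiently small $t_0$, any schedule restricted to $[0,t_0]$ satisfies
\[
\mathcal K_{t_0}(v)\ge(1-\varepsilon)\Big[k\int_0^{t_0}tw_t\,dt+kt_0Y_{t_0}+\frac\theta2\langle w,w\rangle\Big].
\]
Here we used $\int_0^{t_0}Y_t\,dt=\int_0^{t_0}tw_t\,dt+t_0Y_{t_0}$.

Let $\Psi(t):=\theta\int|t-a|^{-\gamma}\mu(a)\,da$. By \eqref{pot}, $\Psi(t)+kt\ge\Psi(0)$ for $t\ge0$, with equality on the support of $\mu$. Moreover $\Psi(0)=k\tau_\theta(1+\gamma)/(2\gamma)\le kt_0$ for small $z$. The kernel $|t|^{-\gamma}$ is positive definite, so $\frac\theta2\langle w,w\rangle\ge\int\Psi w-\frac\theta2\langle\mu,\mu\rangle$. The bracket is therefore at least
\[
\Psi(0)\Big(\int_0^{t_0}w_t\,dt+Y_{t_0}\Big)-\frac\theta2\langle\mu,\mu\rangle=\int(\Psi(t)+kt)\mu(t)\,dt-\frac\theta2\langle\mu,\mu\rangle=D_\theta(z).
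\]
Lemma~\ref{lem:loc} gives $\liminf D/D_\theta\ge1$.

\emph{Step 7) Proof of (iv).} By (ii) we may assume $G_0>0$. By (i) and the monotone density theorem, $I(z)/\sqrt z$ has a finite positive limit if and only if
\begin{equation}\label{quad}
H_f(y)\sim y^2/(4\theta)\quad\text{as }y\searrow0,\text{ for some }\theta\in(0,\infty).
\end{equation}
In that event $\ell(y)\sim2\sqrt{\theta ky}$ and $I(z)\sim\frac43\sqrt{\kappa\theta z/s}$. It remains to show that \eqref{quad} is equivalent to $G_0f(v)\sim\theta v$ as $v\searrow0$.

Only rates with $G_0f(v)\le y$ contribute to $H_f(y)$, and these rates tend to zero with $y$. So $G_0f(v)\sim\theta v$ implies \eqref{quad}. Conversely, assume \eqref{quad} and let $v(y)$ be a maximizer in $H_f(y)$. It is a subgradient, so $v(y)\sim y/(2\theta)$ and
\[
G_0f(v(y))=y-H_f(y)/v(y)\sim y/2 .
\]
Given a small $v$, put $y_\pm:=2\theta v(1\pm\varepsilon)$. Then $v(y_-)\le v\le v(y_+)$. By monotonicity of $f$, every limit point of $G_0f(v)/(\theta v)$ lies in $[1-\varepsilon,1+\varepsilon]$, and $\varepsilon$ is arbitrary.
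\end{proof}

BCK conjectured that permanent impact would have little effect on the optimal strategy. Part (i) confirms this for small sell-only orders, in the sense that a schedule which ignores permanent impact is asymptotically optimal. Part (ii) shows that a concave power $f$ without an instantaneous component produces no shortfall at all. In part (iii) the whole function $f$ enters through the single number $\eta_*$, because a trader can switch rapidly between zero and a rate that nearly minimizes $f(v)/v$.

\subsection{Power impact}

We return to the model of Section 2, with purchases allowed.

\begin{proposition}\label{prop:small}
Assume \eqref{mom} and let $x=z(\eta/s)^\nu\searrow0$. Then
\[
I(s,z)\sim\frac{(1+\delta)^2}{1+2\delta}\Big(\frac{\kappa x}\delta\Big)^{\delta/(1+\delta)}\ \text{ in Case 1},\qquad
I(s,z)\sim\Big(\frac{(\delta r-\lambda)x}{\delta}\Big)^{\delta}\ \text{ in Case 2}.
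\]
\end{proposition}

\begin{proof}
In Case 1 the optimal control never buys, and every sell-only control with finite cost is admissible. So $V$ is the value of Section 8.1 with $f(v)=\eta v^\delta$, $G_0=1$ and $K=0$. Here $\ell(y)=p(\kappa s\eta^\nu y/\delta)^{\delta/p}$, and Theorem~\ref{thm:law}(i) gives the formula.

In Case 2, $m=\delta r-\lambda$. This is positive, since $\lambda=\psi(1)\le\psi'(1)$ by convexity. Write
\[
D(s,z):=sz-V(s,z)=\eta z^pj(x),\qquad j(x):=(x-u(x))/x^p>0 .
\]
For $v\in\mathcal C(z)$ and $\theta\ge1$, the inequality $R(v)\le sz$ gives
\[
\theta sz-J(\theta v)=\theta(sz-R(v))+\theta^pC(v)\le\theta^p(sz-J(v)).
\]
As $V=W$, the function $j$ is nonincreasing. The admissible control $w_t=\nu mze^{-\nu mt}$ has $R=sz$ and $C=\eta(\nu m)^\delta z^p$. Hence $j_0:=j(0+)$ is finite and positive.

Monotonicity of $j$ gives $0\le D_z\le p\eta j_0z^\delta$. The monotone density theorem gives $D_z\sim p\eta j_0z^\delta$ for each $s$. Since $\kappa=0$, the function $sz$ is invariant under $\T_t$, and \eqref{mild} becomes
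\[
D=\T_tD-\int_0^t\T_aH(D_z)\,da .
\]
Divide by $\eta z^p$ and let $z\searrow0$. Dominated convergence yields
\[
j_0=j_0e^{mt}-\delta j_0^q\,\frac{e^{mt}-1}m .
\]
Thus $j_0=(\nu m)^\delta$, and $I=j(x)x^\delta$ has the stated asymptotics.
\end{proof}

For $\delta=1$ the first formula is the square-root law $\frac43\sqrt{\eta\kappa z/s}$ of BCK. The second is the linear law $\eta(r-\lambda)z/s$.

\section{Conclusions}

For power impact and an exponential L\'evy price satisfying \eqref{mom}, we have solved the liquidation problem with an endogenous horizon for every discount rate and interest rate. An optimal strategy exists, and the value is finite, exactly in Cases 1--3. The strategy is then unique and is read off from one integral equation. For geometric Brownian motion this equation is equivalent to an ODE boundary value problem whose boundary conditions depend on the case.

For sell-only strategies under positive pressure to liquidate, and within the class of impact functions and resiliencies of Section 8.1, the square-root law characterizes impact that has an instantaneous component with a finite positive slope at zero. Permanent and transient components then have no leading-order effect. We have not determined their effect on the optimal strategy for orders of fixed size.

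\end{document}
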